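# The Cost in Dimensions of Obstructing Classification by Convex Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitive property can be removed from vector data by projecting until the property can no longer be classified. We bound how many dimensions this costs when the classifier may cover one class by $b$ convex sets and the other by $c$, where $b\le c\le\infty$ and $b$ is finite. This is the $(b,c)$-separability of Haghighatkhah *et al.*

First, consider points in $\mathbb R^d$ with $k$ linearly separable properties and all $2^k$ labels, where $3\le k<d$. Among the inputs for which separation preserving projections can obstruct the first property, the worst case needs exactly two projections for $(1,\infty)$. It needs all $d-k+1$ available projections for every pair other than $(1,1)$ and $(1,\infty)$. The construction also answers an open Helly-type question in the negative.

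Second, consider a single property with at least $d+1$ points in each class, and require general position before and after projection. For $b\ge2$, the number of dimensions that can always be retained is at most $2d/(b+1)$ and at least $\lfloor d/(20\log_2\min(c,d))^{20b}\rfloor$. The second bound rests on our main construction: for fixed $b$, a set of only $m(\log m)^{O(b)}$ red and blue points in general position in $\mathbb R^m$ such that neither color can be covered by $b$ convex sets that avoid the other.

**Keywords:** projection, classification, Helly number, general position

## 1 Introduction

Learned representations often reveal properties, such as gender, that should not influence a decision. Projection is a popular remedy, since it is simple and leaves much of the geometry intact [3, 10, 13]. Each projection discards a dimension, so one wants to use few of them.

Haghighatkhah, Meulemans, Speckmann, Urhausen, and Verbeek [11] gave a geometric model of this task. They proved that, if all combinations of labels occur, one projection can destroy the linear separability of one property while preserving that of the others. They also showed that this projection can be chosen to leave the points in general position. For classifiers built from convex clusters, they bounded the number of projections in terms of a Helly number. This number is finite for $(1,\infty)$-separability and infinite for $(1,2)$-separability, where they noted that many projections may be needed. They left the case $(2,\infty)$ open. We determine when few projections suffice for such classifiers, and we bound the additional cost of general position.

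The second question leads to an extremal problem: how small can a two-colored set in general position in $\mathbb R^m$ be if it is not $(b,c)$-separable? A standard count on the moment curve gives $bcm+2$ points. Alon and Smorodinsky [1] showed that $O(bcm\log(bc+1))$ points in any position admit an inseparable coloring, and Chen *et al.* [6] showed that such a statement needs the factor $bc$ when $b=c$. These bounds say nothing for $c=\infty$. In that case one can place a blue twin next to each point of a red set without large holes. The sets of Bukh, Chao, and Holzman [5] then give $b\,2^{O(m)}$ points. We know of no earlier polynomial bound. Ours is near-linear in $m$ for fixed $b$.

**Problem statement.** The input is a finite set $P\subset\mathbb R^d$ in *general position*, meaning that any $d+1$ or fewer points are affinely independent. It has $k$ strictly linearly separable binary properties $a_1,\dots,a_k$, and the tuple of their values at a point is its *label*. We call the two classes of $a_1$ *red* and *blue*.

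Throughout, $1\le b\le c\le\infty$ and $b$ is finite. A two-colored set is *$(b,c)$-separable* if one color can be divided into at most $b$ parts, and the other into at most $c$ parts, such that parts of different colors have disjoint convex hulls. Either color may take either role.

For a subspace $W$, let $\pi_W$ be the orthogonal projection onto $W^\perp$. It counts as $\dim W$ projections, and it *obstructs* if $\pi_W(P)$ is not $(b,c)$-separable. Following [11], it is *separation preserving* if $W$ is parallel to given separating hyperplanes for $a_2,\dots,a_k$. It is *separability preserving* if these properties merely remain strictly linearly separable. We call it *generic* if $\pi_W(P)$ is in general position in $W^\perp$; in particular, no two points may coincide.

**Contributions and organization.** Section 2 treats inputs with $3\le k<d$ and all $2^k$ labels that some separation preserving projection obstructs. The worst-case number of such projections is as follows.

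| $(b,c)$ | bound in [11] | exact value |
|---|---|---|
| $(1,1)$ | $1$ | $1$ |
| $(1,\infty)$ | at most $\min(k,d-k+1)$ | $2$ |
| all other pairs | at most $d-k+1$ | $d-k+1$ |

The last lower bound holds even for separability preserving projections. We also show that, in dimension at least two, only the first two pairs have the Helly-type property.

In Section 3 we take $k=1$. One projection then obstructs every classifier by merging a red and a blue point, but that projection is not generic. We show that, for $b\ge2$, a generic obstructing projection may have to discard a fraction $(b-1)/(b+1)$ of all dimensions. Conversely, if each class has at least $d+1$ points and $b$ is fixed, then $\Omega(d)$ dimensions can be retained for fixed finite $c$, and $d/(\log d)^{O(b)}$ for $c=\infty$. Section 4 contains the construction behind the last bound.

## 2 Preserving other properties

We use the following facts about perturbations.

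**Observation 1.** *Let $m\ge1$.*

1. *A finite $(b,c)$-separable set stays separable if each point is replaced by one or more sufficiently close points of the same color.*
2. *A finite set in general position in $\mathbb R^m$ that is not $(b,c)$-separable stays so under small perturbations.*
3. *If $P\subset\mathbb R^d$ is in general position and $m\le d$, then $\pi_W$ is generic for a dense set of $(d-m)$-dimensional subspaces $W$.*

*Proof.* (1) Disjoint compact sets have positive distance.

(2) Suppose that a red hull and a blue hull intersect, but become disjoint under arbitrarily small perturbations. A limit of separating hyperplanes separates them weakly. The red and the blue points on this hyperplane then have intersecting hulls. This is impossible, as there are at most $m$ of these points and they are affinely independent.

(3) Each set of at most $m+1$ points excludes only a proper algebraic set of subspaces. ∎

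By (2) and (3), a generic obstructing projection exists exactly when there is an obstructing projection of the same rank that tolerates small errors in $W$.

Let $\gamma(X,Y)$ be the least number of convex sets that cover $X$ and are disjoint from $Y$. A red set $R$ and a blue set $Q$ are not $(b,c)$-separable if

$$\gamma(Q,R)>c\qquad\text{or}\qquad \min\{\gamma(Q,R),\gamma(R,Q)\}>b. \tag{$*$}$$

We start with a planar example. Let $D$ be the open unit disk.

**Lemma 2.** *Let $(b,c)\notin\{(1,1),(1,\infty)\}$ and $h\ge0$. There are disjoint open sets $R,Q\subset\mathbb R^2$ such that:*

- *$R$ contains $D$, the set $Q$ contains a circle centered at the origin, and $(*)$ holds;*
- *for every $Q'\subset Q$ with $|Q'|\le h$, the sets $R$ and $Q'$ have a $(b,c)$-separation in which blue is allowed at least two parts.*

*Proof.* Every convex set disjoint from $D$ lies in a halfplane $u\cdot x\ge1$ with $\|u\|=1$. On the circle of radius $\rho>1$ around the origin, this halfplane covers an arc of angle $2\arccos(1/\rho)<\pi$.

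First let $b=1$ and $2\le c<\infty$. Take $R=D$ and
$$Q=\Big\{q:\ \|q\|>1,\ \ \tfrac{h}{h+1}\cdot\tfrac{\pi}{c}<\arccos\tfrac1{\|q\|}<\tfrac\pi c\Big\}.$$
No $c$ of the above halfplanes cover a circle in $Q$ around the origin, so $\gamma(Q,R)>c$. Now let the unit vectors $u_1,\dots,u_c$ be equally spaced and randomly rotated. A given $q\in Q$ avoids all halfplanes $u_j\cdot x>1$ with probability less than $1/(h+1)$. Hence some rotation covers $Q'$.

Next let $b\ge2$, and put $\rho=h+2$. Place open squares of side $6\rho$ in a row, with alternating colors. Use $b-1$ blue squares, one of them centered at the origin. Use $b-1$ red squares if $c=b$, and $b$ red squares if $c>b$. Let $Q$ be the union of the blue squares minus the closed disk of radius $\rho$ around the origin. Let $R$ be the union of the red squares and $D$.

A convex set that avoids $R$ meets at most one blue square, and three such sets are needed for the circle of radius $2\rho$. So $\gamma(Q,R)\ge(b-2)+3=b+1$. Every segment between different components of $R$ meets $Q$, so $\gamma(R,Q)=b+1$ if $c>b$. Thus $(*)$ holds in both cases.

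For a random unit vector $u$, a given $q\in Q$ satisfies $|u\cdot q|\le1$ with probability $\frac2\pi\arcsin(1/\|q\|)<1/\rho$. So some slab $|u\cdot x|\le1$ avoids $Q'$. Removing this slab from the central square leaves two convex pieces. Together with the other blue squares, they cover $Q'$ by $b$ convex sets that avoid $R$. Finally, $R$ has at most $c$ components, all convex. ∎

**Lemma 3.** *Let $X,Y\subset\mathbb R^2$ be open with $\gamma(X,Y)>t$ for an integer $t$, and let $m\ge2$. Let $(x_j)$ and $(y_j)$ be dense sequences in $X\times\mathbb R^{m-2}$ and $Y\times\mathbb R^{m-2}$. Then $\gamma(\{x_1,\dots,x_n\},\{y_1,\dots,y_n\})>t$ for all large $n$.*

*Proof.* Otherwise König's lemma divides the whole sequence $(x_j)$ into $t$ parts whose hulls contain no $y_j$. The closures of these hulls cover $X\times\mathbb R^{m-2}$. They still do so after we drop those with empty interior, since these lie in finitely many hyperplanes.

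The interior of each remaining set contains no $y_j$. Hence this interior avoids the open set $Y\times\mathbb R^{m-2}$, and so does its closure. Intersecting with $\mathbb R^2\times\{0\}$ gives $\gamma(X,Y)\le t$, a contradiction. ∎

The dense sequences can be chosen jointly in general position. For the pairs in Lemma 2, we thus obtain inseparable finite sets in general position in $\mathbb R^m$ in which every subset with at most $h$ blue points is separable. Recall that the *Helly-type property* asks for an inseparable subset of size bounded in terms of $m$. It holds for $(1,1)$ with $m+2$ points [12], and for $(1,\infty)$ with $2m+2$ points [11].

**Corollary 4.** *In every dimension $m\ge2$, $(b,c)$-separability has the Helly-type property if and only if $(b,c)$ is $(1,1)$ or $(1,\infty)$.*

In [11] the open case $(2,\infty)$ is also posed as a question about line transversals of the blue triangles that contain a red point. That version has a negative answer too. Take three non-collinear red points in $D$, and a fine regular blue polygon of radius $3h+2$ around the origin. For any $h$ of the triangles, some slab $|u\cdot x|\le1$ avoids their vertices, and its middle line meets them all. However, every line has distance at least a fixed $\delta>0$ from some red point. If the polygon is fine enough, this point lies in a blue triangle that misses the line.

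An infinite Helly number does not by itself force many projections. For that we lift the example, so that any dimension left over moves almost all blue points out of the way.

**Theorem 5.** *Let $3\le k\le d$ and $(b,c)\notin\{(1,1),(1,\infty)\}$. There is an input in $\mathbb R^d$ with all $2^k$ labels that is obstructed by $d-k+1$ separation preserving projections, but by no separability preserving $\pi_W$ with $\dim W\le d-k$.*

*Proof.* Let $h=d-k$, and take $R,Q$ from Lemma 2. By Lemma 3 there is a finite inseparable set $S$ in general position in $\mathbb R^{k-1}$, with red points in $R\times\mathbb R^{k-3}$ and blue points in $Q\times\mathbb R^{k-3}$. Add points from the same regions until every open orthant contains both colors, and every coordinate hyperplane contains $k-1$ affinely independent red points and $h+1$ blue points.

Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^{k-1}\times\mathbb R^{h+1}$, and let $V=\{0\}\times\mathbb R^{h+1}$. Lift each red point $p$ to $(p,0)$. Lift each blue point $q$ to $(q,1,t_q,\dots,t_q^h)$, where the numbers $t_q$ are distinct. Call the result $P_0$. By the Vandermonde determinant, each hyperplane $x_i=0$ contains $(k-1)+(h+1)=d$ affinely independent points of $P_0$.

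We claim that $\pi_W(P_0)$ is $(b,c)$-separable for every proper subspace $W$ of $V$. Take a nonzero linear function $g(y)$ that vanishes on $W$. The projection preserves both $x$ and $g$. The function $g$ is zero on all red points and on at most $h$ blue points. Separate these points by their $x$-coordinates, using Lemma 2. Add the blue points with $g>0$ to one blue part and those with $g<0$ to another; either part may have been empty. This does not change the intersection of any blue hull with the hyperplane $g=0$, which contains all red hulls. The claim follows.

Now obtain $P_\varepsilon$ by replacing each point of $P_0$ by two copies within distance $\varepsilon$. Choose the copies in general position and off the hyperplanes $x_i=0$. If a point lies on such a hyperplane, put its copies on opposite sides. Define $a_{i+1}$ as the sign of $x_i$. For small $\varepsilon$, all properties are strictly linearly separable and all labels occur. Moreover, $\pi_V$ is separation preserving, and it obstructs by Observation 1(2) applied to $S$.

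Suppose that, for a sequence $\varepsilon\to0$, a separability preserving projection along some $W_\varepsilon$ of dimension at most $h$ obstructs $P_\varepsilon$. Pass to a subsequence with $W_\varepsilon\to W$. For each $i$, some affine function that is constant along $W_\varepsilon$ separates $a_{i+1}$. Normalize its coefficients and pass to a limit. The limit is nonzero and vanishes at every point of $P_0$ with $x_i=0$, so it is a multiple of $x_i$. It is also constant along $W$. Therefore $W$ is a proper subspace of $V$.

By the claim and Observation 1(1), $\pi_{W_\varepsilon}(P_\varepsilon)$ is separable for small $\varepsilon$ in the subsequence. This is a contradiction. ∎

For the remaining pair, the bound in [11] can be lowered.

**Proposition 6.** *Let $(b,c)=(1,\infty)$. If $\pi_W$ obstructs, then so does $\pi_{W'}$ for some $W'\subseteq W$ of dimension at most two. For $2\le k<d$, some input with all $2^k$ labels needs exactly two separation preserving projections.*

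*Proof.* If $\pi_W$ obstructs, then $W$ contains a vector from a red point to the blue hull, and a vector from a blue point to the red hull. Let $W'$ be their span.

For the example, define $V$ and $a_2,\dots,a_k$ as above. Take red points $(\sigma,0)$ and blue points $(2\sigma,e_1)$ for all $\sigma\in\{-1,1\}^{k-1}$. Add the blue point $q=((\frac12,\dots,\frac12),e_2)$. After applying $\pi_V$, each hull has a point of the other color in its interior.

Any single vector in $V$ is annihilated by a nonzero function $g=\alpha y_1+\beta y_2$. Project along that vector. If $\beta\ne0$, the red hull contains no blue point. If $\beta=0$, the blue hull meets $g=0$ only in the image of $q$, so it contains no red point. By compactness and Observation 1(1), these conclusions survive a small perturbation into general position. ∎

## 3 Preserving general position

From now on $k=1$, so every projection is allowed. We consider inputs with at least $d+1$ points of each color. Let $M(d,b,c)$ be the largest $m\ge1$ such that every such input has a generic obstructing projection to $m$ dimensions. Set $M(d,b,c)=0$ if there is no such $m$.

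For $b=1$ general position is cheap. Take a vector from a red point to the interior of the blue hull, and one from a blue point to the interior of the red hull. Projecting along a plane that contains both vectors obstructs, and so does projecting along any nearby plane. Hence $M(d,1,c)\ge d-2$. This changes once both classes may use two clusters.

**Theorem 7.** *For $d\ge2$ and $2\le b\le c\le\infty$,*
$$\left\lfloor\frac{d}{(20\log_2\min(c,d))^{20b}}\right\rfloor\ \le\ M(d,b,c)\ \le\ \frac{2d}{b+1}.$$
*If $c$ is finite, then also $M(d,b,c)\ge\lfloor(d-1)/(bc)\rfloor$.*

We prove the upper bound first. It passes hyperplanes through groups of $m$ points, an idea that Baum [2] used for threshold networks.

**Lemma 8.** *For $2\le b\le c$, there is an input with at least $d+1$ points of each color such that every generic projection to $m>2d/(b+1)$ dimensions is $(b,c)$-separable. Unless $b=c=2$, both classes can be arbitrarily large.*

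*Proof.* Choose at least $d+1$ blue points in the halfspace $x_1>1$, in general position together with the origin. If $b=c=2$, choose exactly $d+1$.

A subspace $W$ of dimension $r<d$ contains at most $r$ blue points, and some unit vector $u\perp W$ has $u\cdot q\neq0$ for all other blue points $q$. By compactness of the space of subspaces, there is an $\eta\in(0,1)$ such that, for every such $W$, some unit vector $u\perp W$ has $|u\cdot q|>\eta$ for all but at most $r$ blue points. Place the red points at distance less than $\eta$ from the origin, keeping general position.

Let $\pi_W$ be generic, with $m=d-r>2d/(b+1)$. Choose $u$ as above, and call $u\cdot p$ the *height* of $p$. Perturbing $u$ within $W^\perp$ if necessary, we may assume that all heights are distinct. Call a blue point *high* or *low* if its height is above $\eta$ or below $-\eta$. The slab in between contains all red points and at most $r$ blue points. By general position, any $m$ or fewer projected blue points lie on a hyperplane of $W^\perp$ that contains no red point.

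Suppose that $(b,c)\ne(2,2)$, and let $s=\lfloor b/2\rfloor$. Then $c\ge s+2$. Also $m>d/(s+1)$, so $r<sm$. Cut the slab by height into $s$ layers with at most $m$ blue points each. In each layer the blue points form one part, and a hyperplane through them divides the red points into two parts. The high points and the low points form two more blue parts. This is a separation with $2s\le b$ red parts and $s+2\le c$ blue parts.

If $b=c=2$, let the larger of the high and the low set be one blue part. Since $3m\ge2d+1$, at most $(d+1+r)/2\le m$ blue points remain. They form the second blue part, and a hyperplane through them divides the red points into two parts. ∎

For the lower bounds it suffices to find one small inseparable set.

**Lemma 9.** *If some set $X$ of at most $d+1$ points in general position in $\mathbb R^m$ is not $(b,c)$-separable, then $M(d,b,c)\ge m$.*

*Proof.* The set $X$ has more than $m+1$ points, since otherwise it would be linearly separable. So it affinely spans $\mathbb R^m$. Choose $|X|$ input points with matching colors. They are affinely independent, so an affine map from $\mathbb R^d$ onto $\mathbb R^m$ sends them to $X$. Let $W$ be the kernel of its linear part. Then $\pi_W(P)$ contains an affine copy of $X$. By Observation 1(2) and (3), a nearby projection is generic and still obstructs. ∎

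For finite $c$, color $bcm+2$ points on the moment curve $(t,\dots,t^m)$ alternately. A $(b,c)$-separation would give at most $bc$ hyperplanes that together separate all $bcm+1$ consecutive pairs. But each hyperplane meets the curve at most $m$ times. With Lemma 9 this proves the last statement of Theorem 7. The remaining bound follows from Lemma 9 and Theorem 10 below, with $\mu=\min(c,d)$.

## 4 Small inseparable point sets

**Theorem 10.** *Let $m\ge1$ and $1\le b\le c\le\infty$, and let $\mu\ge\max\{2,\min(c,m)\}$. There is a two-colored set of at most $(20\log_2\mu)^{20b}\,m$ points in general position in $\mathbb R^m$ that is not $(b,c)$-separable.*

We place a red and a blue point for every edge of a sparse ordered graph. A separating hyperplane will correspond to a polynomial of degree at most $m+1$ that does not decrease along the edges of a red part and does not increase along those of a blue part. The graph will force this polynomial to take one value too often.

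Write $[N]=\{1,\dots,N\}$. An edge $uw$ always has $u<w$ and is directed from $u$ to $w$. Given a partition $E=E_1\cup\dots\cup E_b$, an *$i$-path* is a directed path with all edges in $E_i$.

**Lemma 11.** *Let $m,b\ge1$ and $\ell\ge2$ be integers. There is a graph $([N],E)$ with $|E|\le(4\ell+7)^{20b}m$ that has the following property. For every partition $E=E_1\cup\dots\cup E_b$, there are an index $i$ and vertex-disjoint edges $u_1w_1,\dots,u_mw_m\in E$ such that, whenever*
$$A\subseteq\{u_1,\dots,u_m\},\qquad B\subseteq\{w_1,\dots,w_m\},\qquad |A|,|B|\ge m/2^\ell,$$
*more than $4m$ vertices lie on $i$-paths from $A$ to $B$.*

The edges $u_jw_j$ need not lie in $E_i$. The lemma is related to depth-robust graphs [7] and to size Ramsey numbers of directed paths [4], but it asks for many paths between prescribed small sets. The proof has four steps:

1. We choose a random graph that hits every large set of pairs with a short description.
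2. We approximate reachability in each $E_i$ by a partial order with a short description.
3. We find a chain of large sets in one of these orders.
4. We prune these sets until reachability expands.

Step 3 combines the Erdős–Szekeres labeling argument with an interval count as in Fox and Pham [8, Lemma 6]. Step 4 is a standard device from the study of trees in expanders, which goes back to [9].

*Proof.* Put $K=4\ell+7\ge15$, $T=K^b$, $s=12bT^3$, and $N=sm$.

*Step 1: the graph.* A family $\mathcal H$ of subsets of $[N]$ defines a strict partial order: $u\prec w$ if $u<w$ and every member of $\mathcal H$ that contains $u$ also contains $w$. Call the order *simple* if it is defined by at most $s^2$ sets. There are at most $2^{s^2N}$ simple orders. Let $\mathcal F$ consist of the following sets of pairs:

- each product $A\times B$ with $|A|=|B|=m$ and $\max A<\min B$;
- for each choice of $b$ simple orders, the set of pairs $u<w$ related in none of them, provided that there are at least $m^2$ such pairs.

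Then $|\mathcal F|\le4^N+2^{bs^2N}<e^{2bs^2N}$. A uniformly random pair lies in a given member of $\mathcal F$ with probability at least $m^2/\binom N2>2/s^2$. So $bs^4N$ independent random pairs all miss that member with probability at most $e^{-2bs^2N}$. By the union bound, some edge set $E$ meets every member of $\mathcal F$ and has size
$$|E|\le bs^5m=12^5b^6K^{15b}m\le K^{20b}m.$$
Fix a partition $E=E_1\cup\dots\cup E_b$.

*Step 2: the orders.* For each $i$ we build a family $\mathcal H_i$ with order $\prec_i$, starting from the empty family. We write $A\prec_iB$ if $u\prec_iw$ for all $u\in A$ and $w\in B$.

Suppose that there are sets $A\prec_iB$ of size $m$ with no $i$-path from $A$ to $B$. Add to $\mathcal H_i$ the set of all vertices reachable from $A$ by $i$-paths, including $A$ itself. This removes the $m^2$ pairs of $A\times B$ from the order. Repeating this, we stop after at most $N^2/m^2=s^2$ additions. The final order is simple and satisfies:

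> (P) If $A\prec_iB$ and $|A|,|B|\ge m$, then an $i$-path leads from $A$ to $B$.

No edge of $E_i$ leaves a member of $\mathcal H_i$. Hence $u\prec_iw$ for every $uw\in E_i$. Call a pair *unrelated* if it is related in none of the $b$ orders. No edge of $E$ is unrelated, so by Step 1 there are fewer than $m^2$ unrelated pairs.

*Step 3: a chain of large sets.* Call a triple *thin* if, for some $i$, it has the form $u\prec_iv\prec_iw$ and fewer than $6m$ vertices lie strictly between $u$ and $w$ in $\prec_i$. There are at most $6bm\binom N2$ thin triples. In a random $T$-element subset of $[N]$, the expected number of thin triples is at most
$$6bm\binom N2\frac{\binom T3}{\binom N3}\le\frac{3bmT^3}{N-2}\le\frac{6bT^3}{s}=\frac12 .$$
The expected number of unrelated pairs is at most $m^2(T/N)^2=T^2/s^2<1/2$. So some $T$-element set $U$ contains neither a thin triple nor an unrelated pair.

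Label each $v\in U$ by the vector whose $i$th entry is the size of the longest $\prec_i$-chain in $U$ that ends at $v$. Any two vertices of $U$ are related in some order, so their labels differ. Since $T>(K-1)^b$, some entry is at least $K$. Thus, for some $i$, the set $U$ contains a chain
$$v_0\prec_iv_1\prec_i\dots\prec_iv_{4\ell+6}.$$
For $0\le j\le2\ell+2$, let
$$Y_j=\{v\in[N]:\ v_{2j}\prec_iv\prec_iv_{2j+2}\}.$$
The triple $v_{2j},v_{2j+1},v_{2j+2}$ is not thin, so $|Y_j|\ge6m$. By transitivity, $Y_0\prec_iY_1\prec_i\dots\prec_iY_{2\ell+2}$. From here on, reachability refers to $i$-paths.

*Step 4: expansion.* Put $Z_\ell=Y_\ell$. For $j=\ell-1,\dots,0$ we construct $Z_j\subseteq Y_j$ with $|Z_j|\ge5m$ such that every $A\subseteq Z_j$ reaches at least $\min(2|A|,m)$ vertices of $Z_{j+1}$.

For $A\subseteq Y_j$, let $\Gamma(A)$ be the set of vertices in $Z_{j+1}$ reachable from $A$. If $|A|\ge m$, then (P) gives $|\Gamma(A)|>|Z_{j+1}|-m\ge4m$. Let $C\subseteq Y_j$ be a largest set, possibly empty, with $|C|\le2m$ and $|\Gamma(C)|\le2|C|$. The previous inequality shows that $|C|<m$. Put $Z_j=Y_j\setminus C$. If $A\subseteq Z_j$ and $0<|A|\le m$, then the choice of $C$ gives
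$$|\Gamma(A)|\ge|\Gamma(A\cup C)|-|\Gamma(C)|>2|A|.$$
So $Z_j$ has the required property.

Consequently, every $A\subseteq Z_0$ with $|A|\ge m/2^\ell$ reaches at least $m$ vertices of $Y_\ell$. By (P), fewer than $m$ vertices of the middle set $Y_{\ell+1}$ are unreachable from $A$.

Apply the same argument, with edges reversed, to $Y_{\ell+2},\dots,Y_{2\ell+2}$. It gives a set $Z'\subseteq Y_{2\ell+2}$ with $|Z'|\ge5m$ such that, for every $B\subseteq Z'$ with $|B|\ge m/2^\ell$, fewer than $m$ vertices of $Y_{\ell+1}$ fail to reach $B$. For any such $A$ and $B$, more than $4m$ vertices of $Y_{\ell+1}$ therefore lie on $i$-paths from $A$ to $B$.

Finally, $\max Z_0<\min Z'$. By Step 1, any $m$ vertices of $Z_0$ and any $m$ vertices of $Z'$ are joined by an edge. So we can greedily choose $m$ vertex-disjoint edges from $Z_0$ to $Z'$. ∎

*Proof of Theorem 10.* Apply Lemma 11 with $\ell=\lceil\log_2\mu\rceil+1$. To each edge $uw$ assign the point
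$$x_{uw}=\frac{1}{w-u}\big(w^2-u^2,\ w^3-u^3,\ \dots,\ w^{m+1}-u^{m+1}\big)\in\mathbb R^m.$$
Let $X_\varepsilon$ be a set in general position with one red and one blue point within distance $\varepsilon$ of $x_{uw}$, for each edge $uw$. Since $4\ell+7\le19\log_2\mu$ and $(20/19)^{20}>2$,
$$|X_\varepsilon|=2|E|\le(20\log_2\mu)^{20b}m.$$

Suppose that $X_\varepsilon$ is $(b,c)$-separable for a sequence $\varepsilon\to0$. Each separation induces two partitions of $E$. Pass to a subsequence on which these partitions, and the roles of the colors, are fixed. By symmetry, assume that the red parts are $E_1,\dots,E_b$, some possibly empty, and that there are at most $c$ blue parts. Take the index $i$ and the $m$ disjoint edges from Lemma 11. These edges meet at most $\min(c,m)\le\mu$ blue parts. So one blue part contains a set $F$ of at least $m/\mu$ of them.

For each $\varepsilon$ in the subsequence, an affine function separates this blue part from the $i$th red part. Normalize its coefficients and pass to a limit. We obtain a nonzero affine function
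$$\varphi(x)=\alpha_0+\alpha_1x_1+\dots+\alpha_mx_m$$
with $\varphi(x_{uw})\ge0$ for $uw\in E_i$ and $\varphi(x_{uw})\le0$ for $uw\in F$. The polynomial $f(t)=\alpha_0t+\alpha_1t^2+\dots+\alpha_mt^{m+1}$ is not constant, and
$$f(w)-f(u)=(w-u)\,\varphi(x_{uw}).$$
Thus $f$ is nondecreasing along every $i$-path, while $f(w)\le f(u)$ for $uw\in F$.

Let $\theta$ be a median of the values $f(u)$ over $uw\in F$, and put
$$A=\{u:\ uw\in F,\ f(u)\ge\theta\},\qquad B=\{w:\ uw\in F,\ f(u)\le\theta\}.$$
Both sets have at least $|F|/2\ge m/2^\ell$ elements. We have $f\ge\theta$ on $A$ and $f\le\theta$ on $B$, so $f=\theta$ along every $i$-path from $A$ to $B$. By Lemma 11, the nonzero polynomial $f-\theta$ has more than $4m$ roots. Its degree is at most $m+1$, a contradiction. Hence $X_\varepsilon$ is not $(b,c)$-separable for all small $\varepsilon$. ∎

## 5 Conclusion

We found two limits on extending the guarantees for linear classifiers to convex clusters. If two or more other properties must be preserved, then every pair except $(1,1)$ and $(1,\infty)$ can force us to discard all available dimensions. If the result must be in general position, then two clusters per class can already force the loss of a constant fraction of the dimensions, even with no other property to preserve.

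The first result is exact. For the second, with $b\ge2$ fixed, we have $M(d,b,c)=\Theta(d)$ for fixed finite $c$ and $M(d,b,\infty)=d^{1-o(1)}$, and three questions remain:

- Is $M(d,b,\infty)$ linear in $d$? This would follow from $O_b(m)$ points in general position in $\mathbb R^m$ that are not $(b,\infty)$-separable.
- What is the dependence on $b$? For $b=c$ our bounds have orders $d/b^2$ and $d/b$.
- Does Lemma 8 hold for $b=c=2$ when both classes are arbitrarily large? Our example for that pair has only $d+1$ blue points.
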